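\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Total variation limits with singular entries]{Total variation limits for traces of patterned random matrices with singular entries: the dimension threshold $1/p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\Tr(A_n^p)$, $p\ge3$, for circulant, symmetric circulant, Toeplitz, reverse circulant and Hankel matrices with i.i.d.\ inputs, where $p$ is even in the last two cases. For fixed $p$ we show that convergence in distribution under the usual scaling implies convergence in total variation whenever the input law has Hausdorff dimension greater than $1/p$. The law may be purely singular. The same holds for Wigner matrices, and it fails for a bounded law of dimension exactly $1/p$. For standardized inputs with stretched exponential tails and any positive dimension, we prove the central limit theorem in total variation when $p\to\infty$ and $p=o(\log n/\log\log n)$, except that for odd powers of Toeplitz matrices our approximating law has an explicit extra summand. These results answer a question of Adhikari and Saha.
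\end{abstract}

\maketitle

\section{Introduction and main results}

If $A_n$ is an $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, the linear statistic with test function $f$ is
$$\Tr f(A_n)=\sum_{k=1}^n f(\lambda_k).$$
Central limit theorems (CLT) for such sums are classical for sample covariance and Wigner matrices; see \cite{jonsson,AZ}. For patterned matrices with independent inputs and polynomial $f$, convergence in distribution was proved in \cite{LSW,AS18,MS,KMS24}. Chatterjee \cite{C09} showed that linear statistics can converge in the much stronger sense of the total variation distance $d_{TV}$. Our starting point is the following result, due to him for Toeplitz matrices and to Adhikari and Saha for the other patterns.

\begin{result}[\cite{C09,AS17}]\label{res:AS}
Let $A_n$ be a Toeplitz, circulant, symmetric circulant, reverse circulant or Hankel matrix with i.i.d.\ standard Gaussian inputs. Let $p_n=o(\log n/\log\log n)$ be positive integers, even in the last two cases. Then $\Tr(A_n^{p_n})$, centered and scaled to variance one, tends to $N(0,1)$ in total variation.
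\end{result}

Adhikari and Saha \cite[Concluding remarks]{AS17} asked for such a theorem for general i.i.d.\ inputs with enough moments. Discrete inputs give discrete traces, so some regularity is needed, and the problem is to find how much. For sums of i.i.d.\ variables Prokhorov \cite{prok} showed that the CLT holds in total variation exactly when some partial sum has an absolutely continuous component. It fails for the Cantor distribution, and even for some laws of dimension one.

The earlier total variation results that we know all require an absolutely continuous component in the inputs. Smooth images of Gaussian variables are treated in \cite{C09} for Wigner matrices and in \cite{AS18} for circulant matrices. Correlated Gaussian entries are treated in \cite{raj}. The invariance principles for polynomials of Nourdin and Poly \cite{NP} and of Bally and Caramellino \cite{BC} also assume such a component.

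We show that it is not needed. A trace of degree $p$ smooths every input law of dimension greater than $1/p$, and $1/p$ is the best possible constant.

We first fix the matrices. They are built from i.i.d.\ inputs $X_0,X_1,\dots$ with law $\mu$, and have the following $(i,j)$-th entries for $1\le i,j\le n$.

\smallskip
\noindent\textbf{Circulant matrix $C_n$:} $X_{(j-i)\bmod n}$.

\noindent\textbf{Symmetric circulant matrix $SC_n$:} $X_{\min(|i-j|,\,n-|i-j|)}$.

\noindent\textbf{Toeplitz matrix $T_n$:} $X_{|i-j|}$.

\noindent\textbf{Reverse circulant matrix $RC_n$:} $X_{(i+j-1)\bmod n}$.

\noindent\textbf{Hankel matrix $H_n$:} $X_{i+j-1}$.
\smallskip

We call these five matrices \emph{patterned}. A \emph{Wigner matrix} is a symmetric matrix whose entries on and above the diagonal are i.i.d.\ with law $\mu$. An integer $p$ is \emph{admissible} if $p\ge3$ and, for $RC_n$ and $H_n$, $p$ is even. The dimension of $\mu$ is
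$$\dim\mu=\inf\{\dim_H E:\ E\text{ Borel},\ \mu(E)=1\},$$
where $\dim_H$ is Hausdorff dimension. A lower bound on $\dim\mu$ concerns only a part of $\mu$, so it allows atoms. We write $Z$ for a standard normal variable independent of the inputs.

\begin{theorem}\label{thm:main}
Let $A_n$ be a patterned matrix. Suppose that $\E X_0=0$, $\E X_0^2=1$ and $\E\exp(|X_0|^{\delta})<\infty$ for some $\delta>0$. Let $p_n=o(\log n/\log\log n)$ be admissible, and assume that
$$\dim\mu>\frac1{\liminf_n p_n}\qquad(\text{with }1/\infty=0).$$
Put $\widehat W_n=(\Tr A_n^{p_n}-\E\Tr A_n^{p_n})/\sqrt{\var(\Tr A_n^{p_n})}$.
\begin{enumerate}
\item[(i)] If $p_n$ is even or $A_n=C_n$, then $d_{TV}(\widehat W_n,Z)\le n^{-1/2+o(1)}$.
\item[(ii)] If $p_n$ is odd and $A_n$ is $SC_n$ or $T_n$, then, with $a_n=\E[\widehat W_nX_0]$,
$$d_{TV}\big(\widehat W_n,\ a_nX_0+\sqrt{1-a_n^2}\,Z\big)\le n^{-1/2+o(1)}.$$
For $SC_n$ we have $a_n=O(1/p_n)$.
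\end{enumerate}
If $p_n$ is bounded, the tail condition can be replaced by finiteness of all moments.
\end{theorem}

So when $p_n\to\infty$, Result \ref{res:AS} holds for the four matrices of \cite{AS17} with every standardized input law that has stretched exponential tails and positive dimension. The term $a_nX_0$ comes from the main diagonal. It is already present in the weak limit for fixed odd $p$; see \cite{LSW}. The standardized Cantor distribution has dimension $\log2/\log3>1/3$, so it is covered for all admissible powers in the stated range.

For a fixed polynomial the passage to total variation needs no moments. If $f$ has degree $p$, put
$$Z_n=\begin{cases}n^{-1/2}\Tr f(A_n/\sqrt n)&\text{(patterned)},\\ \Tr f(A_n/\sqrt n)&\text{(Wigner)},\end{cases}
\qquad d=\begin{cases}p-1&\text{(patterned)},\\ p&\text{(Wigner)}.\end{cases}$$
These are the scalings of the known weak limit theorems.

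\begin{theorem}\label{thm:fixed}
Let $A_n$ be a patterned or Wigner matrix, let $f$ be a real polynomial of admissible degree $p$, and let $\dim\mu>1/p$. If $Z_n-b_n$ converges in distribution for some constants $b_n$, then the limit has a smooth density and the convergence holds in total variation.
\end{theorem}

The dimension bound in these two theorems cannot be lowered.

\begin{theorem}\label{thm:sharp}
For each $p\ge1$ there is a symmetric, compactly supported, nonatomic law $\mu$ with variance one and $\dim\mu=1/p$ such that $\Tr(A_n^k)$ has a singular law for all $n$, all $k\le p$ and all six matrices. There is also such a law with $\dim\mu=0$ for which this holds for all $k$. These traces are at total variation distance $1$ from every law with a density.
\end{theorem}

Below the threshold a local limit theorem still holds. Recall that $\mu$ is \emph{nonlattice} if $|\hat\mu(t)|<1$ for all $t\ne0$.

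\begin{theorem}\label{thm:local}
Let $A_n$ and $f$ be as in Theorem \ref{thm:fixed}, and let $\mu$ be any law other than a point mass. Suppose that $Z_n-b_n$ converges in distribution. Then the limit has a smooth density $g$, and
$$\sup_{x\in\R}\Big|\frac{\P(x\le Z_n-b_n\le x+h_n)}{h_n}-g(x)\Big|\to0$$
whenever $h_n\to0$ and $h_nn^{d/2}\to\infty$. If $\mu$ is nonlattice, the last condition can be weakened to $\liminf h_nn^{d/2}>0$.
\end{theorem}

The proofs in \cite{C09,AS17} rest on Gaussian integration by parts, which is not available here. We bound the characteristic function at all frequencies instead. Repeated use of the Cauchy--Schwarz inequality reduces the trace to a multilinear form. This is Weyl differencing, used in probability by G\"otze \cite{gotze}. Fitting the differencing to the frequency is an idea from local limit theorems for subgraph and progression counts \cite{berk,SS,BSS}. We find many independent forms of every size inside a patterned trace, and we give a further estimate that survives the loss of $2^{-p}$ in the exponent when $p$ grows. At the highest frequencies we apply a sum-product theorem of Orponen, de Saxc\'e and Shmerkin \cite{OSS}, which is where the exponent $1/p$ enters.

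Section \ref{sec:main} contains the proofs of Theorems \ref{thm:main} and \ref{thm:fixed}, and Section \ref{sec:rest} those of Theorems \ref{thm:sharp} and \ref{thm:local}. The appendix treats the low frequencies for growing powers.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:fixed}}\label{sec:main}

The one deep result that we quote is the sharp form of a theorem of Bourgain \cite{bourgain}. The $\alpha$-energy of a measure $\nu$ is $\iint|x-y|^{-\alpha}d\nu(x)d\nu(y)$.

\begin{result}[\cite{OSS}]\label{res:OSS}
Let $D_1,\dots,D_q$ be independent random variables in $[-1,1]$. Suppose that the law of $D_l$ has finite $\alpha_l$-energy, where $\alpha_l\in(0,1]$ and $\alpha_1+\dots+\alpha_q>1$. Then there is $\eta>0$ such that $|\E e^{itD_1\cdots D_q}|\le|t|^{-\eta}$ for all large $|t|$.
\end{result}

Throughout, $p$ is admissible and $p=o(\log n/\log\log n)$. Thus
\begin{equation}\label{eq:p}
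(p\log n)^{Cp}=n^{o(1)}\quad\text{for every fixed }C.
\end{equation}
Positive constants $c,C$ may depend on $\mu$ and may change from line to line. They do not depend on $n$, nor on $p$ unless $f$ has been fixed. Let $P$ be $\Tr(A_n^p)$ plus any real polynomial of degree less than $p$ in the inputs, and put
$$\psi(s)=\E e^{isP/\gamma},\qquad
\gamma=\begin{cases}p!\,n&\text{for }C_n,\\ 2\,p!\,n&\text{for }SC_n,\ T_n,\\ 2((p/2)!)^2n&\text{for }RC_n,\ H_n,\\ 2p&\text{for Wigner matrices}.\end{cases}$$
The first two lemmas assume only that
\begin{equation}\label{eq:piece}
\mu\ge\kappa\nu,\quad 0<\kappa<1,\quad \nu\text{ a nondegenerate law on an interval of length }1.
\end{equation}
This holds if $\dim\mu>0$. It holds for any nondegenerate $\mu$ after the inputs are multiplied by a constant.

\begin{lemma}\label{lem:mid}
Assume \eqref{eq:piece}. There is $c_0\in(0,1)$ such that, for all six matrices,
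$$|\psi(s)|\le\exp\Big(-c^p\Big\lfloor\big(n|s|^{2/d}/4p^5\big)^{1/3}\Big\rfloor\Big),\qquad 0<|s|\le c_0^p.$$
\end{lemma}

\begin{lemma}\label{lem:shared}
Assume \eqref{eq:piece}, let $A_n$ be patterned and fix $0<\eps<1/10$. For large $n$,
$$|\psi(s)|\le\exp(-n^{\eps/3}),\qquad n^{\eps-d/2}\le|s|\le n^{-d/4}.$$
\end{lemma}

\begin{lemma}\label{lem:high}
Let $q$ be a fixed integer with $\dim\mu>1/q$, and let $p\ge q$. For all six matrices and large $n$ there is an event $\G$, on an enlarged probability space, such that $\P(\G^c)\le\exp(-n^{1/5})$ and
$$\big|\E[e^{isP/\gamma}\one_\G]\big|\le(1+s^2/4)^{-n^{1/5}},\qquad s\in\R.$$
\end{lemma}

The last lemma is proved in the appendix. It does not use the dimension of $\mu$.

\begin{lemma}\label{lem:low}
In the setting of Theorem \ref{thm:main}, put $a_n=0$ in case (i), and let $U_n=a_nX_0+\sqrt{1-a_n^2}\,Z$. Then $\var(\Tr A_n^p)=n^{p+1+o(1)}$, $1-a_n^2\ge n^{-o(1)}$, and $\E|\widehat W_n|^r\le n^{o(1)}$ for each fixed $r$. Moreover
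$$\big|\E e^{i\tau\widehat W_n}-\E e^{i\tau U_n}\big|\le(1+|\tau|^3)\,n^{-1/2+o(1)}$$
uniformly in $\tau\in\R$. For $SC_n$ we have $a_n=O(1/p)$.
\end{lemma}

We deduce the two theorems from these lemmas, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $q$ with $\dim\mu>1/q$ and $p=p_n\ge q$ for large $n$. Take $P=\Tr(A_n^p)$ and fix $0<\eps<1/10$. Put $\Psi(\tau)=\E[e^{i\tau\widehat W_n}\one_\G]$. By Lemma \ref{lem:low} and \eqref{eq:p}, the frequency $\tau$ corresponds to
$$s=\tau\gamma/\sqrt{\var P}=\tau\,n^{-d/2+o(1)}.$$

Let $|\tau|\ge n^{2\eps}$, so that $|s|\ge n^{\eps-d/2}$. If $|s|\le n^{-d/4}$, Lemma \ref{lem:shared} applies. If $n^{-d/4}\le|s|\le c_0^p$, Lemma \ref{lem:mid} gives $|\psi(s)|\le\exp(-n^{1/7})$. In these two ranges we use $|\Psi(\tau)|\le|\psi(s)|+\P(\G^c)$, and their total length in $\tau$ is at most $n^p$. If $|s|\ge c_0^p=n^{-o(1)}$, we use Lemma \ref{lem:high}. Together these give
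$$\int_{|\tau|\ge n^{2\eps}}|\Psi(\tau)|\,d\tau\le n^{-1}$$
for large $n$. The characteristic function of $U_n$ obeys the same bound, since $1-a_n^2\ge n^{-o(1)}$.

So the measure $\P(\widehat W_n\in\cdot\,,\G)$ has a density $g_n$. Let $u_n$ be the density of $U_n$. Fourier inversion and Lemma \ref{lem:low} give $\|g_n-u_n\|_\infty\le n^{-1/2+8\eps+o(1)}$. By the moment bounds, $\widehat W_n$ and $U_n$ lie outside $[-n^\eps,n^\eps]$ with probability at most $n^{-1}$. Hence $d_{TV}(\widehat W_n,U_n)\le n^{-1/2+9\eps+o(1)}$. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For a suitable $P$ we have $\tau Z_n=sP/\gamma$ with $s=c_f\tau n^{-d/2}$, where $c_f\ne0$ does not depend on $n$. Lemma \ref{lem:mid} gives
\begin{equation}\label{eq:stretch}
|\E e^{i\tau Z_n}|\le C\exp(-c|\tau|^{2/(3d)}),\qquad|\tau|\le c_1n^{d/2},
\end{equation}
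where $c_1=c_0^p/|c_f|$. The characteristic function of the limit obeys this bound for all $\tau$, so the limit has a smooth density $g$ with bounded derivatives.

Put $\Psi_n(\tau)=\E[e^{i\tau(Z_n-b_n)}\one_\G]$. On $|\tau|\le c_1n^{d/2}$ we use \eqref{eq:stretch}, dominated convergence and $n^{d/2}\P(\G^c)\to0$. Outside this interval we use Lemma \ref{lem:high}. It follows that $\Psi_n\to\hat g$ in $L^1(\R)$. Hence the densities $g_n$ of the measures $\P(Z_n-b_n\in\cdot\,,\G)$ converge to $g$ uniformly. The total variation distance to the limit is at most $\int(g-g_n)_+$, which tends to zero.
\end{proof}

The proofs of Lemmas \ref{lem:mid}, \ref{lem:shared} and \ref{lem:high} need two preparations. Let $I_1,\dots,I_p$ be disjoint sets of input variables, called \emph{blocks}. Let $P[I]$ be the sum of the monomials of $P$ that contain a variable from each block. It is a $p$-linear form, and it comes from $\Tr(A_n^p)$ alone.

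Let $D$ be the difference of two independent variables with law $\nu$. Let $\xi$ equal $D$ with probability $\kappa$, and $0$ otherwise. Then $\xi$ is symmetric, $|\xi|\le1$, $\E\xi^2>0$, and its characteristic function is $\phi=1-\kappa+\kappa|\hat\nu|^2$.

\begin{lemma}\label{lem:weyl}
Let the inputs $X$ be independent with arbitrary laws, and let $X'$ be an independent copy. Then
$$|\E e^{itP(X)}|^{2^p}\le\E e^{itP[I](X-X')}.$$
If all inputs have law $\mu$, the right side is at most $\E e^{itP[I](\xi)}$, where the coordinates are now independent copies of $\xi$.
\end{lemma}

\begin{proof}
Condition on the inputs outside the blocks, and apply the Cauchy--Schwarz inequality once for each block. This replaces $P$ by its alternating sum over the $2^p$ ways of choosing $X$ or $X'$ on each block. A monomial that misses a block cancels, and the others sum to $P[I](X-X')$. This proves the first claim.

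Integrating over one block gives a product of values of $|\hat\mu|^2$. By \eqref{eq:piece} and convexity, $0\le|\hat\mu|^2\le\phi$. So the expectation does not decrease when the variables of that block are replaced by copies of $\xi$. We do this for each block in turn.
\end{proof}

\begin{lemma}\label{lem:structure}
(i) Let $A_n$ be patterned and $N=\lfloor n/4p^3\rfloor$. There are distinct input variables $x^l_u$ $(1\le l<p,\ 0\le u<N)$ and $x^p_w$ $(0\le w\le(p-1)(N-1))$, and numbers $\theta_w\in[\frac12,1]$, with the following property. The coefficient of $x^1_{u_1}\cdots x^{p-1}_{u_{p-1}}x^p_w$ in $\Tr(A_n^p)$ is $\gamma\theta_w$ if $w=u_1+\dots+u_{p-1}$, and zero otherwise.

(ii) Let $b,m\ge1$ be integers with $4p^5bm^3\le n$. For each of the six matrices there are blocks such that $P[I]=\gamma(F_1+\dots+F_m)$. Here the $p$-linear forms $F_r$ have disjoint sets of variables, and each has exactly $b^d$ monomials, with coefficients in $[\frac12,1]$.
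\end{lemma}

\begin{proof}
The trace is a sum over closed walks $i_0,i_1,\dots,i_p=i_0$. We call the index of the input at $(i_{k-1},i_k)$ the \emph{label} of the $k$-th step.

(i) Put $L=p^2N$ and
$$\alpha_l=L+(l-1)N+u_l\quad(l<p),\qquad \alpha_p=\sum_{l<p}\big(L+(l-1)N\big)+w.$$
Since $p\ge3$, the ranges of $\alpha_1,\dots,\alpha_p$ are disjoint. Both $\alpha_p$ and $\sum_{l<p}\alpha_l$ are less than $n/4$, and they differ by less than $pN$. Changing some of the signs in $\sum_{l<p}\alpha_l$ lowers it by at least $2L>pN$. Hence $\sum_l\pm\alpha_l\equiv0\pmod n$ holds exactly when $w=\sum u_l$ and the signs are $\pm(+,\dots,+,-)$. A closed walk on the line with these steps, taken in any order, spans an interval of length exactly $\alpha_p$.

\smallskip\noindent\textbf{Circulant matrix:} Use the labels $\alpha_1,\dots,\alpha_{p-1},n-\alpha_p$. There are $p!$ orders of the steps and $n$ starting points. So $\theta_w=1$.

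\smallskip\noindent\textbf{Symmetric circulant and Toeplitz matrices:} Use the labels $\alpha_1,\dots,\alpha_p$. There are $p!$ orders and two choices of signs. The number of starting points is $n$ for $SC_n$ and $n-\alpha_p$ for $T_n$. So $\theta_w$ is $1$ or $1-\alpha_p/n$.

\smallskip\noindent\textbf{Hankel and reverse circulant matrices:} Put $z_k=(-1)^k(i_k-\frac{n+1}2)$. In $H_n$ the $k$-th step has label $n+\beta$ exactly when $z_k-z_{k-1}=(-1)^k\beta$. As $p$ is even, the walk is closed exactly when $z_p=z_0$. Use the labels $n+(-1)^l\alpha_l$ for $l<p$, and $n-\alpha_p$. If the $l$-th label is used at step $\pi(l)$, the condition on the signs says that $\pi(l)-l$ has the same parity for all $l$. This leaves $2((p/2)!)^2$ orders, each with $n-\alpha_p$ starting points. For $RC_n$ the same holds modulo $n$, with $n$ starting points.

\smallskip
(ii) For patterned matrices we use convexity, as in Behrend's construction \cite{behrend}. Put $e_r=r+pmr^2$ for $0\le r<m$. Suppose $\sum_{l<p}e_{r_l}=(p-1)e_r$. Reducing modulo $pm$ gives $\sum r_l=(p-1)r$, and then $\sum r_l^2=(p-1)r^2$. So all $r_l$ equal $r$.

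In part (i), keep only the variables with
$$u_l\in\bigcup_r\big(pb\,e_r+[0,b-1]\big),\qquad w\in\bigcup_r\big((p-1)pb\,e_r+[0,(p-1)(b-1)]\big).$$
They exist because $p^2bm^3\le N$. The equation $w=\sum u_l$ now forces $\sum e_{r_l}=(p-1)e_r$, so all $p$ variables belong to the same $r$. Each $r$ contributes $b^{p-1}$ monomials.

For Wigner matrices take disjoint sets $V^r_l\subset\{1,\dots,n\}$ of size $b$, for $1\le r\le m$ and $l\in\Z/p\Z$. Let $I_l$ consist of the entries joining $V^r_l$ to $V^r_{l+1}$ for some $r$. A closed walk that uses one entry of each block stays within one $r$ and goes once around $V_1^r,\dots,V_p^r$. For each $r$ there are $b^p$ such cycles, and each is counted $2p$ times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Put $v=\E\xi^2$ and $c_0=\sqrt v/3$. Let $b\ge1$ be the largest integer with $s^2b^d\le c_0^{2p}$. Then $s^2b^d\ge2^{-p}c_0^{2p}$ and $b\le|s|^{-2/d}$. Let $m$ be the integer part in the statement. We may assume that $m\ge1$, and then Lemma \ref{lem:structure}(ii) applies.

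We have $\E F_r(\xi)^2\ge v^pb^d/4$. Conditioning on the absolute values of the variables and using Bonami's inequality for their signs \cite{BLM} gives $\E F_r(\xi)^4\le9^pb^{2d}$. Also $\E e^{isF_r(\xi)}\ge0$, as one sees by integrating over one block. Therefore
$$1-\E e^{isF_r(\xi)}\ge\frac{v^ps^2b^d}8-\frac{9^ps^4b^{2d}}{24}\ge\frac{v^ps^2b^d}{12}\ge c^p.$$
The forms are independent, so Lemma \ref{lem:weyl} gives $|\psi(s)|\le\exp(-2^{-p}c^pm)$.
\end{proof}

When $p$ is large, Lemma \ref{lem:mid} is too weak for $|s|$ near $n^{-d/2}$. There we use a single long form, and we remove its few exceptional Fourier modes by pigeonholing. This step is suggested by the subadditivity of analytic rank \cite{lovett}.

\begin{proof}[Proof of Lemma \ref{lem:shared}]
Let $b$ be the least integer with $s^2b^{p-1}\ge n^\eps$. By \eqref{eq:p}, for large $n$,
$$n^{1/2}\le b\le N,\qquad n^\eps\le s^2b^{p-1}\le2n^\eps.$$
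Use the variables of Lemma \ref{lem:structure}(i) with all $u_l<b$. Put $M=pb$, and regard the blocks $\xi^1,\dots,\xi^{p-1}$ as functions on $\Z/M\Z$ supported on $[0,b-1]$. The convolution $V=\xi^1*\dots*\xi^{p-1}$ vanishes for $(p-1)(b-1)<w<M$, and we set $\theta_w=1$ there. For $z\in\R^M$ define
$$\rho(z)^2=\sum_w\big(1-\phi(\theta_wz_w)\big)=\frac12\sum_w\E|1-e^{i\theta_wz_w\xi}|^2 .$$
The function $\rho$ is even and subadditive. With $|z|$ the Euclidean norm,
\begin{equation}\label{eq:rho}
\rho(z)\le|z|\ \text{ for all }z,\qquad\rho(z)\ge c|z|\ \text{ if }\|z\|_\infty\le1.
\end{equation}
Lemma \ref{lem:weyl} and integration over the last block give $|\psi(s)|^{2^p}\le\E e^{-\rho(sV)^2}$. Since $2^p=n^{o(1)}$, it is enough to prove that
\begin{equation}\label{eq:goal}
\P(\mathcal A)\le\exp(-n^{1/6}),\qquad\text{where }\mathcal A=\{\rho(sV)\le n^{\eps/4}\}.
\end{equation}

\smallskip\noindent\textbf{Step 1: Fourier coefficients of one block.} Let $\zeta$ be one block, or the difference of two independent blocks. Put $\hat\zeta(k)=\sum_u\zeta_ue^{2\pi iuk/M}$ and $g_k=|\hat\zeta(k)|/\sqrt b$. Then $\E g_k^2\ge c$ and $\E g_k^4\le C$, so $\E g_k\ge c$.

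Fix a set $R$ of frequencies. The functions $(\sum_{k\in R}g_k^2)^{1/2}$ and $|R|^{-1/2}\sum_{k\in R}g_k$ of $\zeta$ are convex, and they are $\sqrt p$-Lipschitz by Parseval's identity. By Talagrand's inequality \cite{BLM}, each differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/p}$. We draw two conclusions.
\begin{enumerate}
\item[(a)] Let $\lambda=p\log n$ and $r=\lceil n^{1/5}\rceil$. The probability that $g_k>\lambda$ for at least $r$ values of $k$ is at most $CM^re^{-c\lambda^2r/p}\le e^{-r}$.
\item[(b)] Outside an event of probability $Ce^{-c|R|/p}$ we have $\sum_Rg_k\ge c|R|$ and $\sum_Rg_k^2\le C|R|$. By the Paley--Zygmund inequality, $g_k\ge c$ then holds for at least $c|R|$ values of $k\in R$.
\end{enumerate}

\smallskip\noindent\textbf{Step 2: Removing the large coefficients.} Put $y=\xi^1*\dots*\xi^{p-2}$. Let $R_0$ be the set of $k$ such that $|\hat\xi^l(k)|>\lambda\sqrt b$ for some $l\le p-2$. By (a), the event $\mathcal B=\{|R_0|\le pr\}$ has probability at least $1-pe^{-r}$.

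Condition on $\xi^1,\dots,\xi^{p-2}$ and assume that $\mathcal B$ holds. Divide the complex plane into squares of side $n^{-p}$. Sort the values of $\xi^{p-1}$ into cells according to the squares that contain $\hat\xi^{p-1}(k)$, $k\in R_0$. The number of cells is at most $K=(3n^{p+1})^{2pr}=\exp(n^{1/5+o(1)})$.

Let $\tilde\xi$ be an independent copy of $\xi^{p-1}$. Let $\mathcal C$ be the event that $\mathcal B$ holds, that $\xi^{p-1}$ and $\tilde\xi$ both produce $\mathcal A$, and that they lie in the same cell. The Cauchy--Schwarz inequality, over the cells and then over the conditioning, gives
\begin{equation}\label{eq:cells}
\P(\mathcal A\cap\mathcal B)^2\le K\,\P(\mathcal C).
\end{equation}

Put $\zeta=\xi^{p-1}-\tilde\xi$. Write $y=y^0+y^1$, where $\hat y^0=\hat y\one_{R_0}$. Both parts are real, since $R_0=-R_0$. On $\mathcal C$ we have $\rho(s\,y*\zeta)\le2n^{\eps/4}$, and Parseval's identity gives $|s\,y^0*\zeta|\le2|s|b^{p-2}n^{-p}\le1$. So $z=s\,y^1*\zeta$ satisfies
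\begin{equation}\label{eq:small}
\rho(z)\le2n^{\eps/4}+1\quad\text{on }\mathcal C.
\end{equation}

\smallskip\noindent\textbf{Step 3: The remaining coefficients.} By the definition of $R_0$ and \eqref{eq:p}, $s^2|y^1|^2\le s^2b^{p-2}\lambda^{2p}\le n^{-1/3}$. Hoeffding's inequality, conditionally on the first $p-2$ blocks, gives $\P(\|z\|_\infty>1)\le2M\exp(-cn^{1/3})$.

Next apply (b) to $\xi^1,\dots,\xi^{p-2},\zeta$ in turn. Start with all $M$ frequencies, and each time keep those with $g_k\ge c$. Outside an event of probability $\exp(-n^{1/3})$, at least $c^pM=Mn^{-o(1)}$ frequencies survive. On $\mathcal B$ at least half of them lie outside $R_0$, and then
$$|z|^2=\frac{s^2}M\sum_{k\notin R_0}|\hat y(k)\hat\zeta(k)|^2\ge c^ps^2b^{p-1}\ge n^{\eps-o(1)}.$$
If also $\|z\|_\infty\le1$, then \eqref{eq:rho} gives $\rho(z)\ge n^{\eps/2-o(1)}$, which is incompatible with \eqref{eq:small}. Hence $\P(\mathcal C)\le\exp(-n^{1/4})$. Now \eqref{eq:goal} follows from \eqref{eq:cells} and the bound for $\P(\mathcal B^c)$.
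\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Fix $\alpha$ with $1/q<\alpha<\dim\mu$. The set of $x$ with $\sup_{r>0}r^{-\alpha}\mu([x-r,x+r])=\infty$ has Hausdorff dimension at most $\alpha$ \cite[Proposition 4.9]{falconer}, so it does not have full measure. Hence this supremum is bounded on some set of positive measure contained in an interval of length one. Let $\nu$ be $\mu$ conditioned on that set. Then \eqref{eq:piece} holds, and both $\nu$ and the law of $D$ give mass at most $Cr^\alpha$ to every interval of length $r$. In particular the law of $D$ has finite energy of every order less than $\alpha$.

Let $\chi_p(t)=\E e^{itD_1\cdots D_p}\ge0$, where the $D_l$ are independent copies of $D$. By Result \ref{res:OSS}, $\chi_q(t)\le C|t|^{-\eta}$ for some $0<\eta<\alpha$. This decay rules out $\chi_q(t)=1$ for $t\ne0$, since then $\chi_q$ would equal $1$ at all multiples of $t$. Hence $1-\chi_q(t)\ge c\min(t^2,1)$.

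Now $\chi_p(t)=\E\chi_q(t\Pi)$ with $\Pi=D_{q+1}\cdots D_p$. We have $\E|\Pi|^{-\eta}\le C^p$ and $\P(|\Pi|\ge c^p)\ge2^{-p}$. Therefore
$$\chi_p(t)\le C^p|t|^{-\eta},\qquad1-\chi_p(t)\ge c^p\min(t^2,1).$$
Use the first bound for $|t|\ge C_1^p$, with $C_1$ large. Use the second for $|t|\le C_1^p$, where $\log(1+t^2)\le Cp\min(t^2,1)$. After decreasing $c$ we get
\begin{equation}\label{eq:chi}
\chi_p(t)\le(1+t^2)^{-c^p},\qquad t\in\R.
\end{equation}

Generate the inputs by first marking each one independently with probability $\kappa$. Marked inputs are drawn from $\nu$, and the others from $(\mu-\kappa\nu)/(1-\kappa)$. Apply Lemma \ref{lem:structure}(ii) with $b=1$ and $m=\lceil n^{1/4}\rceil$, so that each $F_r$ is a single monomial. Let $\G$ be the event that at least $\kappa^pm/2$ of these monomials have all their variables marked. Chernoff's bound gives $\P(\G^c)\le\exp(-\kappa^pm/8)\le\exp(-n^{1/5})$.

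Condition on a marking in $\G$, and keep in the blocks only the variables of the fully marked monomials. By the first part of Lemma \ref{lem:weyl} and \eqref{eq:chi}, the conditional expectation of $e^{isP/\gamma}$ has modulus at most $(1+s^2/4)^{-2^{-p}c^p\kappa^pm/2}$. The exponent here is $-n^{1/4-o(1)}$, and the lemma follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Theorem \ref{thm:local}}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:sharp}}
We use a set that lies very close to a lattice along a sparse sequence of scales. Such sets go back at least to Erd\H os and Volkmann \cite{EV}, and they are the standard obstruction in sum-product problems.

Let $N_j=2^{2^j}$, and let $S$ be the set of positive integers outside $\bigcup_j(N_j,\,pN_j+j]$. Put $X=\sum_{i\in S}\epsilon_i2^{-i}$ with independent uniform signs $\epsilon_i$. The law of $X$ is symmetric and nonatomic, and its support $K$ lies in $[-1,1]$. We have
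$$\liminf_{m\to\infty}\frac{|S\cap[1,m]|}m=\frac1p.$$
An interval of length $2^{-m}$ has mass at most $C2^{-|S\cap[1,m]|}$. By the mass distribution principle \cite{falconer}, every set of positive mass has dimension at least $1/p$. On the other hand, every point of $K$ is within $2^{-pN_j-j}$ of $2^{-N_j}\Z\cap[-1,1]$. So $\dim_HK\le1/p$, and the law has dimension $1/p$.

For $k\le p$, the trace $\Tr(A_n^k)$ is a polynomial of degree $k$ with integer coefficients. It maps inputs in $2^{-N_j}\Z$ into $2^{-pN_j}\Z$, and it is bounded and Lipschitz on the unit cube. So on inputs from $K$ its values lie within $L2^{-pN_j-j}$ of $2^{-pN_j}\Z\cap[-L,L]$, where $L$ does not depend on $j$. This set has Lebesgue measure $O(2^{-j})$. Letting $j\to\infty$ shows that the law of the trace is singular. Scaling $X$ to variance one multiplies the trace by a constant.

For the second law we remove the intervals $(N_j,\,jN_j]$ instead. The same argument gives dimension zero and applies to every degree. \qed

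\subsection{Proof of Theorem \ref{thm:local}}
After rescaling the inputs and $f$, we may assume \eqref{eq:piece}. The bound \eqref{eq:stretch} used nothing more, so the limit has a density $g$ with bounded derivatives. Let $\Phi_n$ be the characteristic function of $Z_n-b_n$. We claim that, for each fixed $K\ge1$,
\begin{equation}\label{eq:L1}
\int_{|\tau|\le K/h_n}|\Phi_n(\tau)-\hat g(\tau)|\,d\tau\to0.
\end{equation}
If $h_nn^{d/2}\to\infty$, this follows from \eqref{eq:stretch} by dominated convergence.

In the nonlattice case we must also treat $c_0^p\le|s|\le K'$ for a fixed $K'$. Let $\chi$ be the characteristic function of a product of $p$ independent copies of $X_0-X_1$. Then $\chi(t)=\E|\hat\mu(t\Pi)|^2$, where $\Pi$ is a product of $p-1$ such copies. Since $\P(\Pi\neq0)>0$, we have $\chi(t)<1$ for $t\ne0$. So $\chi\le e^{-c}$ on $[c_0^p/2,K']$. Lemmas \ref{lem:weyl} and \ref{lem:structure}(ii), with $b=1$ and $m=\lceil n^{1/4}\rceil$, give $|\psi(s)|\le\exp(-cn^{1/4})$ in this range. This proves \eqref{eq:L1}.

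Let $J=[x,x+h_n]$. Selberg's functions \cite{vaaler} satisfy $F_-\le\one_J\le F_+$ and $\int|F_\pm-\one_J|\le2\pi h_n/K$, and their Fourier transforms are supported in $[-K/h_n,K/h_n]$. These transforms are $O(h_n)$. So \eqref{eq:L1} gives, uniformly in $x$,
$$\E F_\pm(Z_n-b_n)=\int F_\pm g+o(h_n)=h_n\big(g(x)+O(1/K)+o(1)\big).$$
We finish by letting $K\to\infty$. \qed

\subsection{Concluding remarks}
(i) The restriction $p\ge3$ is needed. For the symmetric matrices, $\Tr(A_n^2)$ is an integer combination of the $X_j^2$. Let $Y$ be the variable built in the proof of Theorem \ref{thm:sharp} for $p=1$, and take inputs $\pm\sqrt{2+Y}$. Their law has dimension one, and $\Tr(A_n^2)$ is singular for all $n$.

(ii) The scale $n^{-d/2}$ in Theorem \ref{thm:local} cannot be lowered in general. For integer inputs and $f(x)=x^p$, the variable $Z_n$ lies in $n^{-d/2}\Z$ for $C_n$, $SC_n$, $RC_n$ and Wigner matrices.

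(iii) The threshold $1/p$ is sharp as a condition on dimension. We do not claim that it is necessary for an individual law, and we have no exact criterion like Prokhorov's. We have also not treated nonpolynomial test functions, or odd powers of $RC_n$ and $H_n$. For odd powers of $H_n$ the scaling is different and the limit is not Gaussian \cite{KMS22}.

\section{Appendix}

Here we prove Lemma \ref{lem:low}. We combine the resampling form of Stein's method from \cite{C08} with bounds on the Hessian of the kind used in \cite{C09}.

Write $Y\prec a$ if $(\E|Y|^r)^{1/r}\le n^{o(1)}a$ for every fixed $r$, uniformly in any indices present. Such bounds can be multiplied, and they pass to a maximum over polynomially many terms. We need the Efron--Stein inequality in the following form.

\begin{result}[{\cite[Chapter 15]{BLM}}]\label{res:ES}
Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after the $i$-th variable is resampled. For $r\ge2$,
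$$\|F-\E F\|_{L^r}\le C_r\Big\|\Big(\sum_i(F-F^{(i)})^2\Big)^{1/2}\Big\|_{L^r}.$$
\end{result}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Write $B(x)=A_n(x)/\sqrt n=n^{-1/2}\sum_jx_jS_j$ and $W(x)=\Tr B(x)^p$. There are at most $2n$ matrices $S_j$. They are zero-one matrices with disjoint supports and at most two ones in each row and column.

\smallskip\noindent\textbf{Step 1: Derivatives.} Under either moment assumption, $\max_j|X_j|^p\prec1$ by \eqref{eq:p}. After a permutation of rows, $A_n$ is a submatrix of a circulant of order at most $2n$ whose eigenvalues have the form $\sum_j\omega_jX_j$ with $|\omega_j|\le2$. Symmetrization and Hoeffding's inequality therefore give
$$\big\|\,\|B(X)\|\,\big\|_{L^k}\le C\sqrt{k+\log n}\;\big\|\max_j|X_j|\big\|_{L^k}.$$
Hence $\Gamma(X)\prec1$, where $\Gamma(x)=Cp^4(1+\|B(x)\|)^p$. The same bound holds for the supremum of $\Gamma$ over the points used below. Each of these differs from a copy of $X$ in at most two coordinates, and the new values lie between values of the inputs or of their copies.

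We have $\|S_j\|\le2$, $\|B(u)\|_{HS}^2\le2|u|^2$, and $\sum_j|\Tr(S_jM)|^2\le2n^2\|M\|^2$ for every matrix $M$. Differentiating the trace gives
\begin{equation}\label{eq:der}
|\nabla W|\le\Gamma\sqrt n,\quad\|\nabla^2W\|\le\Gamma,\quad|\nabla\partial_i^2W|\le\Gamma/\sqrt n,\quad|\partial_i^2\partial_j^2W|\le\Gamma/n.
\end{equation}
Changing $X_i$ by $t_i$ changes $\partial_jW$ by $t_i\partial_i\partial_jW(X)+O(t_i^2\Gamma/\sqrt n)$. So Result \ref{res:ES} gives $\partial_jW-\E\partial_jW\prec1$.

Next, $\E\partial_jW=pn^{-p/2}\E\Tr(S_jA_n^{p-1})$ is a sum over closed walks with first label $j$. A walk contributes only if each of the other $p-1$ labels is repeated among them, and its weight has modulus at most $\E|X_0|^{p-1}=n^{o(1)}$. The number of walks in which these labels take $k$ distinct values is at most $n(2n)^k(2p)^p$. So the walks with $k\le(p-2)/2$ contribute $n^{o(1)}$.

Otherwise $p$ is odd, $k=(p-1)/2$, and each value $a$ occurs exactly twice. The matrix is then $C_n$, $SC_n$ or $T_n$. Given the signs of the steps, the walk can close only if $\pm j+\sum_am_aa\equiv0\pmod n$. Here $m_a\in\{0,\pm2\}$, and $m_a=2$ for $C_n$. If some $m_a\ne0$, one label is determined by the others up to two choices, and the contribution is again $n^{o(1)}$. If all $m_a$ vanish, then $j=0$ and we are in case (ii).

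Put $\beta=\E\partial_0W$ in case (ii) and $\beta=0$ in case (i), and let $V=W-\beta x_0$. We have shown that
\begin{equation}\label{eq:grad}
\partial_jV(X)\prec1\ \text{ for all }j,\qquad|\beta|\le n^{1/2+o(1)}.
\end{equation}

\smallskip\noindent\textbf{Step 2: The variance.} Let $\sigma^2=\var W$. By \eqref{eq:der} and \eqref{eq:grad}, resampling one input changes $V$ by an amount $\prec1$. So $W-\E W\prec\sqrt n$ by Result \ref{res:ES}.

Consider the $N^{p-1}$ monomials of Lemma \ref{lem:structure}(i) with nonzero coefficient. They are orthonormal. Each is orthogonal to every other monomial of degree at most $p$, because the latter misses one of its variables. Their coefficients in $W$ are at least $n^{1-p/2}/2$. Bessel's inequality gives
$$\sigma^2-\Cov(W,X_0)^2\ge n^{2-p}N^{p-1}/4=n^{1-o(1)}.$$
Thus $\sigma^2=n^{1+o(1)}$, $1-a_n^2\ge n^{-o(1)}$ and $\widehat W_n\prec1$.

\smallskip\noindent\textbf{Step 3: Normal approximation of $V$.} Let $X'$ be an independent copy of $X$. For $u\in[0,1]$, obtain $Y$ from $X$ by replacing each coordinate, independently with probability $u$, by a fresh copy. Put $\Delta_jF(y)=F(y^{j\to X_j})-F(y^{j\to X_j'})$, where $y^{j\to t}$ is $y$ with its $j$-th coordinate set to $t$. Differentiating $\E[F(Y)G(X)]$ in $u$ and exchanging $X_j$ with $X_j'$ gives
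\begin{equation}\label{eq:cov}
\E[FG]-\E F\,\E G=\frac12\int_0^1\sum_j\E\big[\Delta_jF(Y)\,\Delta_jG(X)\big]\,du.
\end{equation}
Let $v_j=\Delta_jV(X)$, $w_j=\Delta_jV(Y)$ and $Q=\sum_jv_jw_j$. Then $v_j,w_j\prec1$. We claim that $\var Q\le n^{1+o(1)}$, uniformly in $u$.

The variable $Q$ is a function of the independent triples $(X_i,X_i',Y_i)$. Let $M_{ij}$ be the change in $w_j$ when the $i$-th triple is resampled, and let $\tilde Y_i$ be the new value of $Y_i$. Then $\max_i|M_{ii}|\prec1$, and for $i\ne j$,
$$M_{ij}=\int_{Y_i}^{\tilde Y_i}\!\int_{X_j'}^{X_j}\partial_i\partial_jW(Y^{i\to t,\,j\to t'})\,dt'\,dt.$$
Write $W_{ij}=\partial_i\partial_jW$. By \eqref{eq:der}, the integrand equals
$$W_{ij}(Y)+\big[W_{ij}(Y^{i\to t})-W_{ij}(Y)\big]+\big[W_{ij}(Y^{j\to t'})-W_{ij}(Y)\big]$$
up to an error $\prec1/n$. The first term gives the off-diagonal part of the matrix $\diag(\tilde Y-Y)\,\nabla^2W(Y)\,\diag(X-X')$, whose operator norm is $\prec1$. The first bracket gives a matrix whose rows have length $\prec n^{-1/2}$, and the second gives one whose columns do. These two matrices and the error have Hilbert--Schmidt norm $\prec1$. Hence $\|M\|\prec1$.

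The same holds for the matrix $M'$ of changes in $v$. Since
$$Q^{(i)}-Q=(Mv)_i+(M'w)_i+\sum_jM_{ij}M'_{ij},$$
we get $\sum_i(Q^{(i)}-Q)^2\prec n$. The claim follows from Result \ref{res:ES}.

Let $F=(V-\E V)/\sigma$, $\varsigma^2=\var F$ and $\Phi(\tau)=\E e^{i\tau F}$. By \eqref{eq:cov}, $\varsigma^2=(2\sigma^2)^{-1}\int_0^1\E Q\,du$. For $G=e^{i\tau F}$ we have $\Delta_jG(X)=i\tau\sigma^{-1}v_jG(X)+O(\tau^2\sigma^{-2}v_j^2)$. So \eqref{eq:cov} and the claim give
$$|\Phi'(\tau)+\varsigma^2\tau\Phi(\tau)|\le(|\tau|+\tau^2)\,n^{-1/2+o(1)}.$$
Multiplying by $e^{\varsigma^2\tau^2/2}$ and integrating, we obtain
\begin{equation}\label{eq:stein}
|\Phi(\tau)-e^{-\varsigma^2\tau^2/2}|\le(1+|\tau|^3)\,n^{-1/2+o(1)}.
\end{equation}
In case (i), $F=\widehat W_n$ and $\varsigma=1$, so this is the required bound.

\smallskip\noindent\textbf{Step 4: The diagonal term.} In case (ii), let $F'$ be $F$ with $X_0$ resampled. It is independent of $X_0$, and
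$$\widehat W_n-(\beta/\sigma)X_0-F'\prec n^{-1/2}.$$
Taking the covariance with $X_0$ and then the variance shows that $|a_n-\beta/\sigma|$ and $|1-a_n^2-\varsigma^2|$ are at most $n^{-1/2+o(1)}$. The required bound now follows from \eqref{eq:stein}.

It remains to bound $a_n$ for $SC_n$ and odd $p$. The walks of Step 1 with all $m_a=0$ consist of pairs of opposite steps, so there are at most $(p-2)!!\,n^{(p+1)/2}$ of them. Hence $|\beta|\le p!!\sqrt n+n^{o(1)}$.

For $1\le a<b$ with $a+b<n/2$, expand $\E[\Tr(SC_n^p)X_aX_bX_{a+b}]$ over walks. A contributing walk uses $a$, $b$ and $a+b$, and it repeats every other label that it uses. The walks with at most $(p-5)/2$ other labels contribute at most $n^{(p-3)/2+o(1)}$ in modulus. All remaining contributing walks have weight $1$. They include those with steps $a$, $b$, $-a-b$ and with the other steps in opposite pairs carrying distinct new labels. The number of these is
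$$(1-o(1))\,p(p-1)(p-2)\,(p-4)!!\;n^{(p-1)/2}.$$
So $\E[WX_aX_bX_{a+b}]\ge(1-o(1))(p-1)\,p!!\,n^{-1/2}$. There are at least $cn^2$ such triples, and Bessel's inequality gives $\sigma\ge c\,p\cdot p!!\sqrt n$. Therefore $a_n=O(1/p)$.
\end{proof}

\end{document}
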